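# A SHORT ANALYSIS OF THE TWO TIME-SCALE FEASIBLE DIRECTION METHOD: COUNTEREXAMPLE AND CORRECTED THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Tadić, Vlajković and Kyriakopoulos asserts that their two time-scale algorithm follows the Frank-Wolfe recursion on finite time horizons. As stated, the theorem is false: it fails for a noise-free polynomial problem with a compact, strictly convex feasible domain. Its conclusion is proved here when the linear subproblems have non-empty bounded solution sets and the Frank-Wolfe flow from the initial point is unique and does not explode. Without uniqueness, the algorithm is shown to follow the set of trajectories of the flow. The noise and step-size conditions are the original ones, completed by a moment bound on the first noise term. The proof rests on one energy inequality and needs neither convergence of the fast recursion nor an assumption that the iterates are bounded.

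**Keywords:** Optimization, stochastic approximation, two time-scales, Frank-Wolfe method, differential inclusions.

## 1. INTRODUCTION

Two time-scale stochastic approximation is usually analyzed in one of two ways. The first replaces the fast iterate by its equilibrium (Borkar, 1997). However, the equilibrium has to be globally asymptotically stable and Lipschitz in the slow iterate. The second averages over invariant measures of the fast dynamics and allows these dynamics to oscillate (Borkar, 2024). However, that result concerns decreasing step-sizes and assumes bounded iterates. Neither result covers the algorithm of (Tadić *et al.*, n.d.), called the source paper below. Its fast part is an Arrow-Hurwicz recursion on an unbounded set, and it may oscillate. Theorem 1 of the source paper asserts that its slow part follows the Frank-Wolfe recursion. The proof is deferred to a manuscript listed as "to be submitted", and I know of no published proof.

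In this paper, that assertion is shown to be false as stated (Theorem 2), so it cannot be proved at its printed strength. The same conclusion is then proved when the linear subproblems have non-empty bounded solution sets and the limiting flow is unique and non-explosive (Theorem 1). A moment bound on the first noise term, missing from the source paper, is also supplied. The feasible domain may be unbounded, and the gradients need only be continuous. Beyond elementary estimates, the proof uses only Doob's inequality and the Arzelà-Ascoli theorem. It involves no duality theory, fast differential equation or invariant measures. The application to Markov decision problems in the source paper is not considered.

Several ingredients are known. The summation by parts applied to the noise is standard (Benveniste *et al.*, 1990). So is the telescoping of squared distances to control averaged saddle-point iterates (see, e.g., Nedić and Ozdaglar, 2009). Wei and Neely (2018) combine such telescoping with Frank-Wolfe steps, for linear constraints and exact linear minimization over compact sets. Testing a monotone field against an interior ball is a familiar device (see, e.g., Cépa, 1998). For differential inclusions as limits of recursions, see (Benaïm *et al.*, 2005) and, in the Frank-Wolfe case, (Hough, 2026). The step specific to the present problem is Lemma 3, which extracts boundedness of the fast iterates from the same inequality that identifies their averages.

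## 2. CONSTRAINED OPTIMIZATION PROBLEM

Let $f, g_1,\ldots,g_q: R^p\to R$ be continuously differentiable. Let $G=[g_1\cdots g_q]^T$ and $\nabla G=[\nabla g_1\cdots\nabla g_q]$. The problem is to minimize the possibly non-convex function $f$ over
$$C=\{y\in R^p: G(y)\le 0\}.$$
The solution set of the linear subproblem at $x$ is
$$H(x)=\mathop{\rm arg\,min}_{y\in C}\,(\nabla f(x))^Ty .$$

Throughout, $\|\cdot\|$ is the Euclidean norm, vector inequalities are componentwise, and $g^+(y)=\max\{0,g_1(y),\ldots,g_q(y)\}$. The projection onto $[0,\infty)^q$ is denoted by $\Pi_+$.

## 3. TWO TIME-SCALE FEASIBLE DIRECTION ALGORITHM

Fix $X_0,Y_0\in R^p$ and $\lambda_0\in[0,\infty)^q$. For step-sizes $\alpha,\beta>0$, the algorithm is
$$X_{n+1}=X_n+\alpha(Y_n-X_n),\tag{1}$$
$$Y_{n+1}=Y_n-\beta\big(\nabla f(X_n)+\nabla G(Y_n)\lambda_n+U_n+V_n\lambda_n\big),\tag{2}$$
$$\lambda_{n+1}=\Pi_+\big(\lambda_n+\beta(G(Y_n)+W_n)\big).\tag{3}$$
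The noise terms $U_n,V_n,W_n$ take values in $R^p$, $R^{p\times q}$, $R^q$. The dependence of the noise and the iterates on $\alpha,\beta$ is suppressed. Limits are taken in the regime
$$\alpha\to0,\qquad \beta\to0,\qquad \alpha/\beta\to0,\qquad \beta^2/\alpha\to0.\tag{4}$$

The algorithm is compared with the Frank-Wolfe recursion
$$\bar X_{n+1}=\bar X_n+\alpha(h(\bar X_n)-\bar X_n),\qquad \bar X_0=X_0,\tag{5}$$
where $h$ is any selection $h(x)\in H(x)$. The associated flow is
$$\dot x\in H(x)-x,\qquad x(0)=X_0.\tag{6}$$
Let $\mathcal S_t$ be the set of absolutely continuous functions on $[0,t]$ that start at $X_0$ and satisfy this inclusion almost everywhere.

*Remark.* The fast iterate $Y_n$ need not approach $h(X_n)$. If $p=q=1$, $f(x)=-x$ and $g_1(y)=y$, then $h\equiv0$. The fast dynamics near $(0,1)$ are $\dot y=1-\lambda$, $\dot\lambda=y$, and their orbits are circles. The proof below therefore works with averages of $Y_n$.

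## 4. ASYMPTOTIC RESULTS

Regard $e_n=(U_n,V_n,W_n)$ as a single vector, and let $\mathcal F_n=\sigma\{e_0,\ldots,e_n\}$. Fix a horizon $t\in(0,\infty)$. The assumptions are as follows.

**A1.** For all $\alpha,\beta$, there are processes $\{e_{i,n}\}_{n\ge0}$, $1\le i\le3$, such that
$$e_{n+1}=e_{1,n+1}+e_{2,n+1}+e_{3,n+1}-e_{3,n},\qquad n\ge0.$$
Moreover, $\sup_{\alpha,\beta}E\|e_0\|^2<\infty$.

**A2.** For each $\rho\ge1$, there are $\delta_\rho\in(0,1)$ and $K_\rho<\infty$ such that, for all $\alpha,\beta,n,i$,
$$E(e_{1,n+1}I_{\{\tau_\rho>n\}}\mid\mathcal F_n)=0,$$
$$E(\|e_{i,n}\|^2I_{\{\tau_\rho\ge n\}})\le K_\rho,\qquad E(\|e_{2,n}\|I_{\{\tau_\rho\ge n\}})\le K_\rho(\alpha+\beta).$$
Here $\tau_\rho$ is the first $n$ at which one of $X_n,Y_n,\lambda_n$ has norm above $\rho$ or differs from its predecessor by more than $\delta_\rho$.

**A3.** The functions $g_i$ are convex, and some $y^\circ$ satisfies $g_i(y^\circ)<0$ for all $i$.

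**A4.** $H(x)$ is non-empty and bounded for every $x$.

**A5.** There is $R<\infty$ such that every function in $\bigcup_{0\le s\le t}\mathcal S_s$ stays in the ball $\{\|x\|<R\}$.

*Remark.* A1 – A3 are the assumptions of the source paper, with the misprints in its A1 corrected and the bound on $e_0$ added. Without a condition on $e_0$, the point $Y_1$ would be arbitrary. A4 is implicit in the source paper, which treats $H(x)$ as a single point. A5 is an added condition that excludes explosion. If $C$ is bounded, A4 and A5 follow from A3, since solutions of (6) stay in the convex hull of $C\cup\{X_0\}$.

**Theorem 1.** Let A1 – A5 hold.

(i) $\mathcal S_t$ is non-empty and, in the regime (4), for every $\delta>0$,
$$\mathcal P\Big(\inf_{x\in\mathcal S_t}\ \sup_{0\le n\le t/\alpha}\|X_n-x(n\alpha)\|\ge\delta\Big)\to0.$$

(ii) If $\mathcal S_t$ has only one element, then, in the regime (4), for every $\delta>0$,
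$$\mathcal P\Big(\sup_{0\le n\le t/\alpha}\|X_n-\bar X_n\|\ge\delta\Big)\to0.\tag{7}$$

*Remark.* Relation (7) is the conclusion of the source theorem. A4, A5 and uniqueness all hold if $H=\{h\}$ with $h$ locally Lipschitz and the solution of (6) exists on $[0,t]$.

The source theorem asserts (7) for locally Lipschitz gradients, with no uniqueness condition. The next result refutes this.

**Theorem 2.** Let $p=2$, $q=1$, $e_n\equiv0$, and
$$f(x)=x_2-\tfrac12x_1^2,\qquad g_1(y)=\tfrac14y_1^4+\tfrac12y_2^2-\tfrac12,$$
$$X_0=(0,-1),\qquad Y_0=(1,0),\qquad \lambda_0=0.$$
Then A1 – A5 hold, and $H(x)$ is a single point for every $x$. Nevertheless, there is $\delta>0$ such that, eventually along every sequence of step-sizes satisfying (4),
$$\sup_{0\le n\le1/\alpha}\|X_n-\bar X_n\|\ge\delta.$$

The proofs are given in Sections 5 and 6.

## 5. PROOF OF THEOREM 1

Translate $R^p$ so that $y^\circ=0$. This preserves A2: with the threshold $\delta_{\rho+\|y^\circ\|}$, the new $\tau_\rho$ is a stopping time not exceeding the old $\tau_{\rho+\|y^\circ\|}$. Choose $r\in(0,1]$ such that
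$$g_i(y)\le-r\qquad\text{for }\|y\|\le r,\ 1\le i\le q.\tag{8}$$
Assume $\alpha\le\beta\le1$ and let $N=\lceil t/\alpha\rceil$. By (4), $\beta^2N\to0$.

### 5.1 Noise and the Energy Inequality

Put $Z_k=(Y_k,\lambda_k)$, $c_k=\nabla f(X_k)$, and
$$\Phi_k=\big(c_k+\nabla G(Y_k)\lambda_k,\,-G(Y_k)\big),\qquad \xi_k=(U_k+V_k\lambda_k,\,-W_k).$$
Then $Z_{k+1}$ is the projection of $Z_k-\beta(\Phi_k+\xi_k)$ onto $R^p\times[0,\infty)^q$. With $\nu_\rho=\min\{\tau_\rho,N\}$, all errors are collected in
$$\eta_\rho=\beta\max_{0\le m\le n\le\nu_\rho}\Big(\Big\|\sum_{k=m}^{n-1}\xi_k\Big\|+\Big|\sum_{k=m}^{n-1}\xi_k^TZ_k\Big|\Big)+\beta^2\sum_{k<\nu_\rho}\|\Phi_k+\xi_k\|^2 .$$

**Lemma 1.** Under A1 and A2, $E\eta_\rho\to0$ for each $\rho\ge1$.

*Proof.* Here $K$ denotes constants independent of $\alpha,\beta,k$. Let $I_k=I_{\{\tau_\rho>k\}}$. For $k\ge1$, both $Z_k$ and $I_k$ are $\mathcal F_{k-1}$-measurable. Hence A1 and A2 give
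$$E(e_{1,k}I_k\mid\mathcal F_{k-1})=0\quad(k\ge1),\qquad E(\|e_{2,k}\|I_k)\le K\beta,$$
and $e_kI_k$, $e_{i,k}I_k$ have second moments at most $K$.

We may take $e_{i,k}$ to be $\mathcal F_k$-measurable. Indeed, replace $e_{i,k}$ by $E(e_{i,k}I_k\mid\mathcal F_k)$ for $i=2,3$, and let the identity in A1 define $e_{1,k}$ for $k\ge1$. The tower property and Jensen's inequality preserve the properties just listed.

We have $E(\|\Phi_k+\xi_k\|^2I_k)\le K$. So the last term of $\eta_\rho$ has mean at most $K\beta^2N$, and $E(\|Z_{k+1}-Z_k\|^2I_k)\le K\beta^2$.

The number $\xi_k^TZ_k$ and each coordinate of $\xi_k$ have the form $\varphi_k^Te_k$, where $\varphi_k$ is a fixed polynomial function of $Z_k$. Such a function is bounded and Lipschitz on bounded sets. For $1\le n\le\nu_\rho$, summation by parts gives
$$\begin{aligned}\sum_{k=0}^{n-1}\varphi_k^Te_k={}&\varphi_0^T(e_0-e_{3,0})+\varphi_{n-1}^Te_{3,n-1}+\sum_{k=1}^{n-1}\varphi_k^Te_{1,k}\\&+\sum_{k=1}^{n-1}\varphi_k^Te_{2,k}-\sum_{k=1}^{n-1}(\varphi_k-\varphi_{k-1})^Te_{3,k-1}.\end{aligned}$$
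The expected maxima over $n$ of the absolute values of these five terms are at most
$$K,\qquad K\sqrt N,\qquad K\sqrt N,\qquad K\beta N,\qquad K\beta N.$$
The second bound uses $\max_k\|e_{3,k}\|^2I_k\le\sum_k\|e_{3,k}\|^2I_k$. The third is Doob's $L^2$ inequality, and the fifth is the Cauchy-Schwarz inequality. Thus $E\eta_\rho\le K(\beta\sqrt N+\beta^2N)\to0$. ∎

Let $\zeta=(y,\mu)$ with $y\in R^p$ and $\mu\ge0$. Since projections are non-expansive,
$$\|Z_{k+1}-\zeta\|^2\le\|Z_k-\zeta\|^2-2\beta(\Phi_k+\xi_k)^T(Z_k-\zeta)+\beta^2\|\Phi_k+\xi_k\|^2.$$
Summing gives the *energy inequality*: for $0\le m\le n\le\nu_\rho$,
$$\begin{aligned}&\tfrac12\|Z_n-\zeta\|^2-\tfrac12\|Z_m-\zeta\|^2\\&\quad+\beta\sum_{k=m}^{n-1}\big(c_k^T(Y_k-y)+\mu^TG(Y_k)+\Delta_k(y)\big)\le(1+\|\zeta\|)\eta_\rho,\end{aligned}\tag{9}$$
where
$$\Delta_k(y)=(\nabla G(Y_k)\lambda_k)^T(Y_k-y)-\lambda_k^TG(Y_k).$$
Convexity gives $\Delta_k(y)\ge-\lambda_k^TG(y)$. Consequently, with $d_k=\|\nabla G(Y_k)\lambda_k\|+\|\lambda_k\|$,
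$$\Delta_k(y)\ge0\quad(y\in C),\qquad \Delta_k(0)\ge rd_k.\tag{10}$$
For the second bound, write $\Delta_k(0)=\Delta_k(y)+(\nabla G(Y_k)\lambda_k)^Ty$. Take $y$ of norm $r$ in the direction of $\nabla G(Y_k)\lambda_k$ (any direction if this vector is zero), and use (8).

Fix a sequence of step-sizes satisfying (4). Call a sample point *good* if $\eta_\rho\to0$ at that point for every integer $\rho\ge1$. By Lemma 1 and a diagonal argument, every such sequence has a subsequence for which almost all sample points are good. The remaining lemmas are deterministic.

### 5.2 Boundedness of the Fast Iterates

**Lemma 2.** Under A3 and A4, for each $R$ there are $a>0$ and $b\ge1$ such that
$$a\|y\|\le(\nabla f(x))^Ty+b(1+g^+(y))\qquad\text{for }\|x\|\le R,\ y\in R^p.\tag{11}$$

*Proof.* First, some $a\in(0,1]$ satisfies $a\|y\|\le(\nabla f(x))^Ty+1/a$ for all $\|x\|\le R$ and $y\in C$. Otherwise there are $\|x_j\|\le R$ and $y_j\in C$ with $(\nabla f(x_j))^Ty_j+j<\|y_j\|/j$. Then $\|y_j\|\to\infty$. Along a subsequence, $x_j\to x$ and $y_j/\|y_j\|\to v$, with $(\nabla f(x))^Tv\le0$. As $C$ is closed and convex, $C+sv\subset C$ for all $s\ge0$. Hence $H(x)+sv\subset H(x)$, contrary to A4.

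For arbitrary $y$, convexity and (8) show that $y/(1+g^+(y)/r)\in C$. Applying the first bound to this point gives (11) with $b=1/(ar)$. ∎

Given $R>\|X_0\|$, let $\sigma=\min\{N,\inf\{n:\|X_n\|>R\}\}$.

**Lemma 3.** Under A3 and A4, there is an integer $\rho\ge1$, depending only on $f,G,R,Z_0$, with the following property. At every good sample point, eventually $\sigma\le\nu_\rho$ and $\max_{n\le\sigma}\|Z_n\|\le\rho$.

*Proof.* The idea is that $\|Z_k\|$ can reach $\rho$ only after staying close to $\rho$ throughout a long window, while every such window contains a point with $\|Z_k\|=O(\sqrt\rho)$.

Let $\rho=L^2\ge\max\{R,\|Z_0\|\}$, where $L$ is a large integer specified below. Let
$$n^*=\min\{\sigma,\inf\{n:\|Z_n\|>\rho\}\}.$$
For $k<\nu_\rho$, we have $\|Z_{k+1}-Z_k\|\le\sqrt{\eta_\rho}$ and $\|X_{k+1}-X_k\|\le2\alpha\rho$. Eventually both bounds are below $\delta_\rho$. Then neither condition defining $\tau_\rho$ can occur before $n^*$, so $n^*\le\nu_\rho$ and $\|Z_{n^*}\|\le\rho+1$. It remains to exclude $\|Z_{n^*}\|>\rho$. Suppose that this holds.

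Let $\ell=\lceil L/\beta\rceil$ and $Q_k=\frac12\|Z_k\|^2$, and consider the window
$$J=\{k\ge0:n^*-L\ell\le k\le n^*\}.$$
Since $\beta L\ell\le2\rho$, the iterate $X_k$ varies on $J$ by at most $4\rho^2\alpha/\beta$. So $c_k$ varies on $J$ by $o(1)$.

For $m<n$ in $J$, let $T=\beta(n-m)\le2\rho$, and let $\hat Y$ be the mean of $Y_m,\ldots,Y_{n-1}$. Choose $\mu$, equal to zero or to $b$ times a coordinate vector, so that $\mu^TG(\hat Y)=bg^+(\hat Y)$. Jensen's inequality and (11) give, uniformly in $m,n$,
$$\beta\sum_{k=m}^{n-1}\big(c_k^TY_k+\mu^TG(Y_k)\big)\ge T\big(c_m^T\hat Y+bg^+(\hat Y)\big)-o(1)\ge aT\|\hat Y\|-2b\rho-o(1).$$
Also, $\mu^T(\lambda_n-\lambda_m)\le b(\rho+1)\le2b\rho$. Hence (9) with $\zeta=(0,\mu)$ and (10) eventually yield
$$Q_n-Q_m+aT\|\hat Y\|+r\beta\sum_{k=m}^{n-1}d_k\le5b\rho.\tag{12}$$
Taking $n=n^*$, and recalling that $\|Z_k\|\le\rho+1$ on $J$, we get
$$\tfrac12\rho^2-5b\rho\le Q_k\le\tfrac12\rho^2+2b\rho,\qquad k\in J.\tag{13}$$
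Substituting (13) back into (12) shows that, for all $m<n$ in $J$,
$$aT\|\hat Y\|+r\beta\sum_{k=m}^{n-1}d_k\le12bL^2.\tag{14}$$

Take $L$ so large that $\frac12\rho^2-5b\rho>Q_0$. Then $0\notin J$, so $J\setminus\{n^*\}$ consists of $L$ blocks of $\ell$ consecutive indices, where $L\le\beta\ell\le L+1$. By (14), one block has $\beta\sum d_k\le12bL/r$. On that block:

- The mean of $Y_k$ has norm at most $12bL/a$, by (14).
- Any two values of $Y_k$ differ by at most $(L+1)M+12bL/r+1$, where $M=\max_{\|x\|\le R}\|\nabla f(x)\|$. This follows by summing (2), since $\eta_\rho\le1$.
- Some index $k$ has $\|\lambda_k\|\le d_k\le12b/r$.

At that index, $Q_k\le K'L^2=K'\rho$, where $K'$ depends only on $a,b,r,M$. This contradicts (13) once $L$ is also chosen so that $\rho>2K'+10b$. ∎

### 5.3 Limits of the Slow Iterates

From now on, $R$ is the constant in A5. The next lemma will be applied to both (1) and (5).

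**Lemma 4.** Let A3 and A5 hold. Along a sequence $\alpha\to0$, let
$$x_{k+1}=x_k+\alpha(y_k-x_k),\qquad x_0=X_0,$$
and let $\sigma=\min\{N,\inf\{k:\|x_k\|>R\}\}$. Suppose that $\|y_k\|\le\rho$ for $k<\sigma$, with $\rho$ independent of $\alpha$. Suppose also that, for all $y\in C$ and $\mu\ge0$,
$$\max_{0\le m\le n\le\sigma}\ \alpha\sum_{k=m}^{n-1}\big((\nabla f(x_k))^T(y_k-y)+\mu^TG(y_k)\big)\to0.\tag{15}$$
Then $\mathcal S_t\ne\emptyset$ and $\inf_{x\in\mathcal S_t}\max_{k\le t/\alpha}\|x_k-x(k\alpha)\|\to0$.

*Proof.* Interpolate the points $x_k$ linearly at the times $k\alpha$, and keep the path constant after $\sigma\alpha$. These paths are $(\rho+R)$-Lipschitz. By the Arzelà-Ascoli theorem, any subsequence has a further subsequence along which they converge uniformly on $[0,t+1]$ to a Lipschitz function $x(\cdot)$, and $\sigma\alpha\to s^*\le t$. It suffices to show that eventually $\sigma=N$ and that $x(\cdot)$ solves (6) on $[0,t]$.

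Let $0\le s<s'<s^*$, $m=\lfloor s/\alpha\rfloor$ and $n=\lfloor s'/\alpha\rfloor$. By the recursion, the mean of $y_m,\ldots,y_{n-1}$ tends to
$$w_{s,s'}=\frac1{s'-s}\Big(x(s')-x(s)+\int_s^{s'}x(u)\,du\Big).$$
Jensen's inequality and (15) give
$$(\nabla f(x(s)))^T(w_{s,s'}-y)+\mu^TG(w_{s,s'})\le(\rho+\|y\|)\max_{s\le u\le s'}\|\nabla f(x(u))-\nabla f(x(s))\|.$$
At a point $s$ where $x(\cdot)$ is differentiable, let $s'\downarrow s$. Then $w=\dot x(s)+x(s)$ satisfies
$$(\nabla f(x(s)))^T(w-y)+\mu^TG(w)\le0\qquad\text{for all }y\in C,\ \mu\ge0.$$
Since $\mu$ can be arbitrarily large, $w\in C$. Taking $\mu=0$ then gives $w\in H(x(s))$.

Thus $x(\cdot)$ solves (6) on $[0,s^*]$, and A5 gives $\|x(s^*)\|<R$. Since $x_\sigma\to x(s^*)$, eventually $\sigma=N$. Hence $s^*=t$. ∎

*Proof of Theorem 1.* Fix a good sample point and take $\rho$ from Lemma 3. For $y\in C$ and $\mu\ge0$, multiply (9) by $\alpha/\beta$ and use (10). With $(x_k,y_k)=(X_k,Y_k)$, the maximum in (15) is non-negative and eventually at most
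$$\frac\alpha\beta\Big(\tfrac12(\rho+\|\zeta\|)^2+(1+\|\zeta\|)\eta_\rho\Big),$$
which tends to zero. So Lemma 4 applies. Thus every sequence satisfying (4) has a subsequence along which the infimum in (i) tends to zero almost surely. This proves (i).

Now take $(x_k,y_k)=(\bar X_k,h(\bar X_k))$. Every summand in (15) is non-positive. Since $0\in C$, we have $(\nabla f(x))^Th(x)\le0$, so (11) gives $\|h(x)\|\le b/a$ for $\|x\|\le R$. Lemma 4 therefore applies again. If $\mathcal S_t$ has one element, both recursions approach it uniformly, and (ii) follows. ∎

*Remark.* After Lemma 1, the argument is pathwise. Hence (ii) also holds for random initial values included in $\mathcal F_0$, provided that $h$ is Borel and that A5 and uniqueness hold for almost every value of $X_0$.

## 6. PROOF OF THEOREM 2

The example is modeled on the classical non-uniqueness for $\dot u=u^{1/3}$, $u(0)=0$. The initial transient of the fast recursion pushes the algorithm off the constant solution.

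A1 and A2 are trivial, and A3 holds with $y^\circ=0$. The set $C$ is compact, so A4 and A5 hold. It is also strictly convex, and $\nabla f(x)=(-x_1,1)$ never vanishes, so each $H(x)$ is a single point. Since $h(X_0)=X_0$, we have $\bar X_n=X_0$ for all $n$.

Take $t=1$, $R=2$ and $\rho$ from Lemma 3. Let
$$\kappa=\tfrac12\exp(-\rho^3),\qquad \delta=\kappa^2/5,\qquad \varepsilon=\alpha/\beta.$$
Suppose that $\sup_{n\le1/\alpha}\|X_n-X_0\|<\delta$ along some sequence satisfying (4). Then $\sigma=N$. The algorithm is deterministic, so every sample point is good by Lemma 1. Thus eventually $\|Z_n\|\le\rho$ for $n\le N$. We may also assume $3\beta\rho^3\le1$.

The first coordinates $u_n,v_n$ of $X_n,Y_n$ satisfy $u_0=0$, $v_0=1$, and
$$u_{n+1}=(1-\alpha)u_n+\alpha v_n,\qquad v_{n+1}=v_n+\beta(u_n-\lambda_nv_n^3).$$
By induction, $u_n\ge0$ and $v_n\ge(1-\beta\rho^3)^n$ for $n\le N$. For $m=\lceil1/\beta\rceil$, it follows that
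$$u_m\ge\big(1-(1-\alpha)^m\big)(1-\beta\rho^3)^m.$$
Here $(1-\beta\rho^3)^m\to2\kappa$ and $(1-(1-\alpha)^m)/\varepsilon\to1$. So eventually $u_m\ge\kappa\varepsilon$ and $v_m\ge\kappa$.

Put $w_k=\sqrt{\kappa\varepsilon}+\kappa\alpha k/2$. Eventually, for $0\le k\le1/\alpha$,
$$\kappa\alpha/2\le w_k\le\kappa\le\min\{1/3,\,1/(2\rho)\}.$$
We claim that $u_{m+k}\ge w_k^2$ and $v_{m+k}\ge w_k$ whenever $m+k\le1/\alpha$. This holds for $k=0$. Suppose that it holds for $k$. Since $v\mapsto v-\beta\rho v^3$ is increasing on $[0,\rho]$,
$$v_{m+k+1}\ge w_k+\beta w_k^2(1-\rho w_k)\ge w_k+\beta\kappa\varepsilon/2=w_{k+1}.$$
Moreover,
$$u_{m+k+1}\ge w_k^2+\alpha w_k(1-w_k)\ge w_k^2+\tfrac32\kappa\alpha w_k\ge w_{k+1}^2.$$
This proves the claim.

At $n=\lfloor1/\alpha\rfloor$, we have $\alpha(n-m)\to1$. Hence $u_n\ge\kappa^2/4-o(1)$, which eventually exceeds $\delta$. This is a contradiction. ∎

## REFERENCES

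Benaïm, M., J. Hofbauer and S. Sorin (2005). Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization* **44**, 328–348.

Benveniste, A., M. Métivier and P. Priouret (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.

Borkar, V. S. (1997). Stochastic approximation with two time scales. *Systems and Control Letters* **29**, 291–294.

Borkar, V. S. (2024). Stochastic approximation with two time scales: the general case. arXiv:2412.19872.

Cépa, E. (1998). Problème de Skorohod multivoque. *Annals of Probability* **26**, 500–532.

Hough, M. (2026). Convergence of the Frank-Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104.

Nedić, A. and A. Ozdaglar (2009). Subgradient methods for saddle-point problems. *Journal of Optimization Theory and Applications* **142**, 205–228.

Tadić, V. B., N. Vlajković and E. C. Kyriakopoulos (n.d.). Two time-scale feasible direction method. The source paper; its proofs are deferred to a 2004 manuscript with the same title.

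Wei, X. and M. J. Neely (2018). Primal-dual Frank-Wolfe for constrained stochastic programs with convex and non-convex objectives. arXiv:1806.00709.
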